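\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}

\title{One Convergent Series:\\ A Short Proof That Directed Exploration Is GLIE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent must try every action infinitely often, yet it should spend almost none of its time doing so. Parisi, Kazemipour, and Bowling showed that both needs are met by traveling to the least-visited state-action pair whenever its count falls below a logarithmic threshold. Their proof counts the trips started before a given time and concludes that the frequency of exploration vanishes in probability. We give a shorter proof based on one observation: the sum of $1/\sqrt t$ over all exploration times $t$ has finite expectation, by comparison with a geometric series. Both halves of the theorem follow at once. The hypothesis is unchanged, and the frequency of exploration now vanishes almost surely.
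\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms such as Q-Learning~\citep{watkins} need infinitely many samples of every state-action pair in order to converge. Collecting these samples means taking bad actions, so the agent should do it more and more rarely. Policies that reconcile the two demands are called \textit{greedy in the limit with infinite exploration} (GLIE)~\citep{singh}. Motivated by problems where rewards can be hidden, \citet{parisi} introduced Directed Exploration-Exploitation, a strategy that uses visitation counts alone to decide when and where to explore. Their main theorem says that it is GLIE, provided the agent can reach any goal in bounded expected time.

\textit{How little does it take to prove this guarantee?}
In this paper, we show that one geometric series is enough. An agent that has visited a pair $k$ times does not set out for it again before a time exponential in $k$, while the expected length of the trip is bounded. Exploration times are therefore so sparse that their inverse square roots are summable, and this implies the whole theorem.

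\section{Problem Formulation}
\label{sec:formulation}

We consider a Markov decision process (MDP) with finite state and action spaces $\cS$ and $\cA$, bounded rewards, and discount factor $\gamma\in[0,1)$. At time $t=1,2,\dots$ the agent sees $s_t$ and chooses $a_t$. Given the history and $a_t$, the next state has law $\mathcal P(\cdot\mid s_t,a_t)$. The count $N_t(s,a)$ is the number of times $u<t$ with $(s_u,a_u)=(s,a)$. The agent also keeps an estimate $\widehat Q_t$ of the optimal Q-function $Q^*$, which may depend on the history in any way.

\subsection{Monitored MDPs: Why Hidden Rewards Play No Role}

In a Monitored MDP (Mon-MDP)~\citep{monmdp}, a second process with its own states and actions decides which rewards the agent sees. The environment and this monitor together have Markovian transitions. Our proof never looks at rewards, so it covers Mon-MDPs when $s$ and $a$ are read as the joint state and the joint action.

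\subsection{Related Work}

\textbf{Forced exploration.}
Sampling whatever lags behind a slowly growing schedule is a classic idea in bandits, see for example~\citep{vakili,cowan}. For restless bandits, \citet[Lemma~6]{tekin} bound the expected number of exploration steps by the number of required samples times one plus the largest mean hitting time. For MDPs, \citet{tarbouriech} learn goal-reaching policies that collect a prescribed number of samples from each pair.

\smallskip\noindent
\textbf{Directed exploration.}
The algorithm, the notion of goal-relative diameter, and the theorem below (with convergence in probability) are due to \citet{parisi}. Later work gives sample complexity bounds for a model-based method in Mon-MDPs~\citep{kazemipour} and selects goals by both novelty and reachability~\citep{sun}. These papers study different algorithms, and the original proof is the only earlier one we know.

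\section{Directed Exploration-Exploitation Through One Series}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{\label{alg}Directed Exploration-Exploitation~\citep{parisi}, at time $t$}
$g_t\gets$ the first minimizer of $N_t$ in a fixed ordering of $\cS\times\cA$\;
$\beta_t\gets(\log t)/N_t(g_t)$\;
\lIf{$\beta_t>\bar\beta$}{\textit{explore}: draw $a_t\sim\rho(\cdot\mid s_t,g_t)$}
\lElse{\textit{exploit}: take $a_t\in\arg\max_a\widehat Q_t(s_t,a)$}
\end{algorithm}

Algorithm~\ref{alg} takes a threshold $\bar\beta>0$ and a goal-conditioned policy $\rho$, whose job is to bring the agent to the \textit{goal} $g_t\in\cS\times\cA$. As in~\citep{parisi}, $\beta_t=\infty$ when $N_t(g_t)=0$. We write $X_t$ for the fraction of the steps $1,\dots,t$ at which the agent explores.

\begin{Definition}[after \citep{singh,parisi}]
\label{def:glie}
Algorithm~\ref{alg} is GLIE if, with probability one, (1) $N_t(s,a)\to\infty$ for every pair $(s,a)$, and (2) $X_t\to0$.
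\end{Definition}

Measuring greediness by $X_t$ follows \citet{parisi}, whose proof takes ``greedy in the limit'' to mean $X_t\to0$ in probability. Condition (2) is stronger than that. Section~\ref{sec:examples} shows that it cannot be replaced by a condition on individual timesteps.

\begin{Definition}[\citet{parisi}]
\label{def:diam}
Start in state $s$ at time $0$, draw every action from $\rho$ with the fixed goal $g$, and let $T(g\mid\rho,s)$ be the first time at which the state-action pair equals $g$. The goal-relative diameter of $\rho$ is at most $\bar D$ if $\E[T(g\mid\rho,s)]\le\bar D$ for all $s$ and $g$.
\end{Definition}

\begin{Theorem}
\label{th}
Algorithm~\ref{alg} is GLIE for every $\bar\beta>0$ and every $\rho$ whose goal-relative diameter is at most some $\bar D<\infty$.
\end{Theorem}

\begin{proof}
Let $L(g,k)$ be the number of exploration steps, over the entire run, at which the goal is $g$ and its count is $k$. From the first such step, if there is one, the agent keeps exploring with goal $g$ until it visits $g$, because meanwhile the count of $g$ is frozen while $\log t$ and the other counts can only grow. That visit lifts the count above $k$ for good. So, given the history up to the state $s$ of that first step, $L(g,k)$ has the law of $T(g\mid\rho,s)+1$. Hence $\E[L(g,k)]\le\bar D+1$.

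The agent can explore with count $k$ only at times $u\ge e^{\bar\beta k}$. Therefore the sum $W$ of $1/\sqrt u$ over all exploration times $u$ satisfies
\begin{equation}
\label{eq:series}
\E[W]\;\le\;\sum_{g}\sum_{k\ge0}e^{-\bar\beta k/2}\,\E[L(g,k)]\;\le\;\frac{|\cS||\cA|(\bar D+1)}{1-e^{-\bar\beta/2}},
\end{equation}
and $W$ is finite almost surely. Each of the $tX_t$ exploration steps up to time $t$ adds at least $1/\sqrt t$ to $W$, so $X_t\le W/\sqrt t\to0$. In particular, the agent exploits at arbitrarily late times $t$. At those times every count is at least $(\log t)/\bar\beta$, so every count diverges.
\end{proof}

\begin{Corollary}
\label{cor}
In the setting of Theorem~\ref{th}, suppose that the learning rule gives $\widehat Q_t\to Q^*$ almost surely whenever all pairs are visited infinitely often. Then, almost surely, $\widehat Q_t\to Q^*$ and the fraction of steps with a suboptimal action tends to zero.
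\end{Corollary}

\begin{proof}
The first claim follows from infinite exploration. Since $\cS\times\cA$ is finite, from some time on every maximizer of $\widehat Q_t(s,\cdot)$ maximizes $Q^*(s,\cdot)$, for all $s$. After that time only exploration steps can be suboptimal, and $X_t\to0$.
\end{proof}

In MDPs, Q-Learning is such a rule when the $j$-th update of each pair uses a rate $\alpha_j\in[0,1)$ with $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$~\citep{watkins}. For its counterpart in Mon-MDPs, which needs assumptions on the monitor, see~\citep{monmdp}.

\subsection{Rates: What Comes for Free}

The quantitative bound in the original proof is not lost. Only counts $k\le(\log t)/\bar\beta$ can trigger exploration by time $t$, and summing $\E[L(g,k)]\le\bar D+1$ over them gives
\begin{equation}
\label{eq:rate}
\E[X_t]\le\frac{|\cS||\cA|(\bar D+1)}{t}\left(\frac{\log t}{\bar\beta}+1\right).
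\end{equation}
This is the estimate of \citet{parisi}, with the goal action itself counted as a step.\footnote{They write $\bar D$ where we have $\bar D+1$. The extra unit is needed because the clock in Definition~\ref{def:diam} starts at $0$. The first example of Section~\ref{sec:examples} has $\bar D=0$, and yet the agent explores.} In addition, since $\sup_t\sqrt t\,X_t\le W$, Eq.~\eqref{eq:series} controls all times simultaneously.

\subsection{The Two Proofs: A Summary}

The proof of \citet{parisi} works up to a horizon $t$. It introduces the random number of trips toward each goal, and bounds it through the visitation count at the start of the last trip. It then bounds the expected total length of those trips, applies Markov's inequality with a moving threshold, and passes to the limit. Finally, it infers infinite exploration from the boundedness of $\beta_t$, a step that is stated without details.

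Our proof indexes each trip by the count of its goal and sums over the whole run. The index set is then deterministic, so there is no trip counter, no last trip, and no sum with a random number of terms. No tail bound is needed either. Because $X_t\to0$ holds along almost every trajectory, infinite exploration can be read directly from the test in Algorithm~\ref{alg}.

\smallskip\noindent
\textbf{Related Work.}
The observation that the agent keeps its goal until it reaches it belongs to \citet{parisi}. Charging one mean hitting time per required sample appears in their proof and, earlier, in~\citep{tekin}. Proving almost sure convergence from a series with finite mean is the standard device behind the first Borel--Cantelli lemma, and $X_t\le W/\sqrt t$ is an elementary relative of Kronecker's lemma. Our contribution is to notice that the single series $W$ replaces the rest of the argument.

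\section{Examples}
\label{sec:examples}

Two small MDPs mark the limits of the theorem. Neither is used in its proof.

\smallskip\noindent
\textbf{Why Frequencies?}
Take one state, two actions with rewards $1$ and $0$, and $\gamma=0$. Let $\rho$ play the goal action, so that $\bar D=0$, and initialize Q-Learning at $Q^*$, so that $\widehat Q_t$ never changes. The run is deterministic, and by Theorem~\ref{th} the worse action is played infinitely often. Thus $\Pr[a_t\text{ is greedy}]=0$ for infinitely many $t$. If ``greedy in the limit'' were read as $\Pr[a_t\text{ is greedy}]\to1$, as is usual for $\epsilon$-greedy policies~\citep{singh}, the statement would be false for Algorithm~\ref{alg}. The same distinction separates weak from strong asymptotic optimality~\citep{lattimore}.

\smallskip\noindent
\textbf{Why a Fixed Ordering?}
Take a corridor with cells $1,2,3,4$ and deterministic moves \texttt{LEFT} and \texttt{RIGHT}, where moving into a wall leaves the agent in place. Let $\rho$ walk straight to the goal cell and play the goal action, so that $\bar D=3$. Start in cell $2$, and break ties in favor of $(4,\texttt{RIGHT})$ when in cell $2$ and of $(1,\texttt{LEFT})$ when in cell $3$. The agent bounces between these two cells forever, both goals keep count zero, and $X_t=1$ for all $t$. Every proof must therefore use the tie-breaking rule, as ours and the original do when showing that the agent keeps its goal.

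\section{Discussion}

We proved that Directed Exploration-Exploitation is GLIE by showing that one series over its exploration times has finite expectation.

\smallskip\noindent
\textbf{Advantages.}
First, the argument needs only the Markov property and the sum of a geometric series. Second, it obtains both GLIE conditions from the same inequality. Third, it strengthens convergence in probability to almost sure convergence, and it retains the logarithmic bound of Eq.~\eqref{eq:rate}.

\smallskip\noindent
\textbf{Limitations and Future Work.}
First, the result bounds the time spent exploring but not the time spent exploiting a wrong estimate, so it is not a regret bound. Second, like the original theorem, it requires finitely many state-action pairs, each reachable from everywhere. It would be interesting to know whether a similar series can handle agents that may abandon a goal before reaching it~\citep{sun}.

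\end{document}
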